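# The Price of Stationarity in Bandits with Delayed Impact of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with delayed impact of actions, in which an institution splits a resource among $K$ groups and each group's reward depends on a weighted average of its past allocations. Regret in this model is measured against the best fixed allocation. We ask for which ways of weighting the past this is a good benchmark. Define the *price of stationarity* as the largest per-round advantage of a dynamic policy over the best fixed allocation, over all Lipschitz rewards. For time-discounted averages with factor $\gamma$ and two groups, we show that the price is exactly $\gamma(1-\gamma)/(1+\gamma)^2$. For arbitrary weights, possibly different across groups, we determine the price up to a universal constant factor. It is the infimum, over discounted averages with evenly spaced lags, of $\gamma(1-\gamma)$ plus the largest distance in frequency response between that average and a group's weights. A fixed allocation is therefore nearly optimal for all rewards exactly when all groups have almost no memory, or all have almost the same long, exponentially discounted memory.

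## 1 Introduction

Repeated allocation decisions change the populations that receive them. Tang, Ho and Liu [12] modeled this with a bandit problem in which the reward of each group depends on a time-discounted average of its past allocations. Their algorithm learns the best fixed allocation. They note that the approach extends to other impact functions, even a different one for each group, provided that impacts settle quickly when an action is repeated.

An institution, however, does not have to keep its allocation fixed. For example,

- A lender may concentrate its credit on one community at a time and rotate among them.
- A police department may alternate between districts instead of dividing every shift in the same proportions.

Such schedules exploit the lag between an action and its impact. Tang et al. set the optimal dynamic policy aside because it solves a continuous-state MDP, and they argue informally in their Appendix H that deploying the best fixed allocation gives the highest reward. This leaves a basic question: *for which impact functions is the best fixed allocation worth learning, and how much does it lose otherwise?*

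We answer this question for impact functions that are weighted averages of the past. The answer is an explicit formula, accurate up to a constant that depends on neither the number of groups nor the weights. It shows that exponential discounting has a special role. A long discounted memory shared by all groups makes the fixed benchmark nearly optimal. A sliding window of the same length does not. Neither do two discounted memories whose lengths differ by a factor of two.

**Related work.** Several bandit models with memory are analyzed against dynamic benchmarks, including tallying bandits [8], congested bandits [3] and linear bandits with memory [7]. In pricing with reference effects, a constant price is asymptotically optimal for loss-averse customers under exponential smoothing [9], but it can lose linearly under uniform averaging [1]. These works do not classify memories by the quality of the fixed benchmark. Chatterjee et al. [4] characterize discounting through memoryless optimal strategies, but their weights apply to future payoffs.

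The closest results concern a *monotone* function applied to a filtered signal. Willems and Brockett [13] studied the linear operators that preserve positivity of all such functions (see also [11]). Lee [6] showed that a price-impact kernel excludes manipulation for every monotone readout exactly when it is completely positive. Those are qualitative criteria. We give matching quantitative bounds for non-monotone rewards, with a shared budget and a separate kernel for each group.

Two of our tools are borrowed. Integrating the reward curve to obtain a potential is standard for exponential kernels, for example in [2]. The doubling argument for approximately additive functions goes back to Hyers [5].

## 2 Problem Setting

**Action space.** There are $K\ge2$ base arms, one for each group. In round $t$ the institution deploys a *meta arm* $\mathbf p(t)$ from the probability simplex $\mathcal P\subset\mathbb R^K$.

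**Delayed impacts of actions.** Group $k$ has a *kernel* $w^k=(w^k_j)_{j\ge0}$, a probability distribution on lags with finite mean. Its impact function is
$$f_k(t)=\frac{\sum_{s=1}^t w^k_{t-s}\,p_k(s)}{\sum_{s=1}^t w^k_{t-s}},\tag{1}$$
with $f_k(t)=p_k(t)$ if the denominator is zero. The time-discounted average of [12] is the case $w^k_j=(1-\gamma)\gamma^j$. We write
$$\tau(t)=\max_k\sum_{j\ge t}w^k_j,\qquad \mu=\sum_{t\ge1}\tau(t),\qquad V_k(\theta)=\sum_{j\ge0}w^k_je^{-ij\theta}.$$
The number $\mu$ bounds the mean lag of every kernel, and equals it when the kernels coincide. We call $V_k$ the *frequency response* of group $k$.

**Rewards and regret.** An instance $r$ consists of 1-Lipschitz functions $r_k:[0,1]\to[0,1]$. The expected reward in round $t$ is $\sum_kp_k(t)r_k(f_k(t))$. A fixed meta arm earns $U(\mathbf p)=\sum_kp_kr_k(p_k)$ per round, and we let $U^*=\max_{\mathcal P}U$.

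Let $\mathrm{OPT}_T$ be the largest total expected reward of a sequence of $T$ meta arms. Reward noise does not affect the impacts, so this is also the value of the optimal dynamic policy. The regret $\mathrm{Reg}(T)$ of [12] is measured against $TU^*$. The dynamic regret $\mathrm{DReg}(T)$ is measured against $\mathrm{OPT}_T$.

**Definition 2.1.** The *price of stationarity* of the kernels $w^1,\dots,w^K$ is
$$G=\sup_r\ \mathrm{gap}(r),\qquad \mathrm{gap}(r)=\limsup_{T\to\infty}\frac{\mathrm{OPT}_T}{T}-U^*.$$

### 2.1 An Illustrative Example

Take two districts with $\gamma=1/3$ and $r_1(x)=r_2(x)=1-|x-3/4|$. A patrol is then most productive when the recent police presence in its district is $3/4$. No fixed split gives both districts this presence, and the best one earns $7/8$ per round.

Now send the whole force to the two districts on alternate days. The impact in the district being patrolled converges to $3/4$, so the reward converges to $1$.

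## 3 Overview of Main Results

We begin with a negative result for the original model.

**Theorem 3.1 (Informal).** *Under time discounting, the best fixed meta arm loses $\Theta(\gamma(1-\gamma))$ per round to the optimal dynamic policy in the worst case.*

The loss vanishes at $\gamma=0$, as expected. It also vanishes as $\gamma\to1$. Under discounting, the difference between an action and its impact is proportional to the latest change in the impact. The gains from oscillation therefore telescope, up to a second-order term. Our main result says that this is essentially the only way for the price to be small.

**Theorem 3.2 (Informal).** *For all kernels, the price of stationarity is, up to a universal constant, the least possible sum of two terms: the price of a discounted average, and the distance from that average to the groups' kernels.*

Section 4 treats time discounting and Section 5 gives the general upper bound. Section 6 gives the matching lower bound, which is the main technical contribution. Section 7 draws consequences. Complete proofs are in the appendices.

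## 4 Time-Discounted Impacts

**Theorem 4.1.** *Suppose that all groups use the discount factor $\gamma\in[0,1)$. Then*
$$\frac{\gamma(1-\gamma)}{(1+\gamma)^2}\ \le\ G\ \le\ 2\Big(1-\frac1K\Big)\frac{\gamma(1-\gamma)}{(1+\gamma)^2}.$$
*The bounds coincide for $K=2$. For every fixed $K$, the ratio of $G$ to the upper bound tends to $1$ as $\gamma\to1$.*

For two groups the price is largest at $\gamma=1/3$, so the example in Section 2.1 is the worst possible.

**Remark 4.2.** If, in addition, every $r_k$ is nonincreasing, the proof gives $\mathrm{OPT}_T\le TU^*+2\gamma/(1-\gamma)$. The fixed benchmark is therefore justified in the patrol example of [12, Section 2.1].

## 5 General Impact Functions

For $\gamma\in[0,1)$ and an integer $d\ge1$, consider the kernel that puts weight $(1-\gamma)\gamma^j$ on lag $jd$. It discounts separately within each residue class of rounds modulo $d$. With $d=7$, for instance, a Monday is affected only by Mondays. Its frequency response is
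$$E_{\gamma,d}(\theta)=\frac{1-\gamma}{1-\gamma e^{-id\theta}}.$$
Define
$$\delta_{\gamma,d}=\max_k\|V_k-E_{\gamma,d}\|_\infty,\qquad D=\inf_{\gamma\in[0,1),\ d\ge1}\big\{\gamma(1-\gamma)+\delta_{\gamma,d}\big\}.\tag{2}$$

**Theorem 5.1.** *For all kernels, $G\le2D$. Moreover, for every instance and every horizon,*
$$\mathrm{OPT}_T-TU^*\le4DT+6\mu.$$

*Proof sketch.* Parseval's identity lets us replace every kernel by a common discounted average at a cost of $\delta_{\gamma,d}$ per round. The telescoping argument then applies. See Appendix A.

## 6 Matching Lower Bounds

**Theorem 6.1.** *There is a universal constant $c>0$ such that, for all $K\ge2$ and all kernels,*
$$cD\le G\le2D.$$
*Moreover, for every horizon $T$,*
$$cDT-\mu\ \le\ \sup_r\,(\mathrm{OPT}_T-TU^*)\ \le\ 4DT+6\mu.$$

*Proof sketch.* The proof, in Appendix B, has four steps.

- In Step 1, we construct instances in which all fixed splits between two groups earn the same reward. Any change caused by an oscillation can then be turned into a gain by choosing a sign.
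- In Step 2, we oscillate at three frequencies that sum to zero. If $G$ is small, this forces $1/V_k-1$ to be approximately additive wherever $V_k$ is not too small.
- In Step 3, we show that such a frequency response is uniformly close to that of a discounted average. The difficulty is that the additivity error grows as $V_k$ shrinks, while the conclusion must be linear in $G$.
- In Step 4, we show that one discounted average serves all the groups.

**Remark 6.2.** The proof uses only two groups with nonzero rewards, and only allocations of the form "constant plus at most three sinusoids." These already achieve a constant fraction of the worst-case gain. We have not optimized $c$.

## 7 Examples and Implications for Learning

We write $\asymp$ for equality up to universal constant factors. The following corollaries are proved in Appendix C.

**Corollary 7.1.**

(a) *$G=0$ if and only if $w^k_0=1$ for every $k$, that is, no impact is delayed.*

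(b) *If group $k$ uses the discount factor $\gamma_k$, with memory length $H_k=1/(1-\gamma_k)$, then*
$$G\asymp\max_k\gamma_k(1-\gamma_k)+\Big(1-\frac{\min_kH_k}{\max_kH_k}\Big).$$

(c) *If some group averages uniformly over its last $n\ge2$ allocations, then $G\asymp1$, regardless of $n$.*

(d) *For $\gamma$ close to $1$, one can delete lags carrying about half the weight of the discounted kernel so that the renormalized kernel, used by all groups, has $G=O(\sqrt{1-\gamma})$.*

Part (b) shows that a disparity in how fast groups forget can by itself reward rotating the resource among them. Part (d) shows why the distance in (2) is measured between frequency responses: a large change in the weights can have little effect on the price.

**Corollary 7.2.** *Every algorithm satisfies $\mathrm{DReg}(T)\le\mathrm{Reg}(T)+4DT+6\mu$. Conversely, there is an instance on which every algorithm that changes its meta arm at most $S$ times has*
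$$\mathrm{DReg}(T)\ge cDT/2-(S+1)\mu.$$

When $D$ is small, a guarantee against fixed policies thus carries over to all policies, with no need to solve an MDP. On the other hand, the algorithm of [12] uses phases whose length grows with $T$, so it has $S=o(T)$. Its worst-case dynamic regret is linear for every fixed $\gamma\in(0,1)$.

## 8 Conclusion and Future Work

We determined how much the best fixed allocation can lose in bandits with delayed impact of actions. The answer is exact for two groups with a common discount factor, and tight up to a universal constant for arbitrary kernels. We leave open the exact price of time discounting for $K\ge3$, a quantitative formula for nonincreasing rewards, and the case of impacts that depend nonlinearly on the action history.

## References

[1] S. Agrawal and W. Tang. Dynamic pricing and learning with long-term reference effects. *EC*, 2024. arXiv:2402.12562.

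[2] A. Alfonsi, A. Fruth, and A. Schied. Optimal execution strategies in limit order books with general shape functions. *Quantitative Finance*, 10(2), 2010.

[3] P. Awasthi, K. Bhatia, S. Gollapudi, and K. Kollias. Congested bandits: Optimal routing via short-term resets. *ICML*, 2022.

[4] K. Chatterjee, L. Doyen, and R. Singh. On memoryless quantitative objectives. arXiv:1104.3211, 2011.

[5] D. H. Hyers. On the stability of the linear functional equation. *PNAS*, 27(4), 1941.

[6] M. Lee. Price manipulation in nonlinear transient impact models: Rigidity before memory and complete positivity after memory. arXiv:2609.02447, 2026.

[7] J. Liu and H. Jia. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.

[8] D. Malik, Y. Li, and A. Singh. Complete policy regret bounds for tallying bandits. *COLT*, 2022.

[9] I. Popescu and Y. Wu. Dynamic pricing strategies with reference effects. *Operations Research*, 55(3), 2007.

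[10] W. Rudin. Some theorems on Fourier coefficients. *Proceedings of the AMS*, 10(6), 1959.

[11] L. Su, P. Seiler, J. Carrasco, and S. Z. Khong. On the necessity and sufficiency of discrete-time O'Shea–Zames–Falb multipliers. arXiv:2112.07456, 2021.

[12] W. Tang, C.-J. Ho, and Y. Liu. Bandit learning with delayed impact of actions. *NeurIPS*, 2021. arXiv:2002.10316.

[13] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13(5), 1968.

## Appendix A: Proofs for Sections 4 and 5

Throughout the appendices, the constants in $O(\cdot)$ are universal.

**Lemma A.1.** *Placing any finite or infinite action history before round 1, and including it in (1), changes the total reward of any subsequent action sequence by at most $\mu$. Consequently,*
$$\mathrm{OPT}_T-TU^*\ge T\,\mathrm{gap}(r)-\mu\quad\text{for all }T.\tag{3}$$

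*Proof.* The new value of $f_k(t)$ is a convex combination of the old value and a number in $[0,1]$, with weight at most $\tau(t)$ on the latter. The reward in round $t$ therefore changes by at most $\tau(t)$, which proves the first claim. Cutting a long horizon into blocks of length $T$ now gives $U^*+\mathrm{gap}(r)\le(\mathrm{OPT}_T+\mu)/T$. ∎

**Lemma A.2.** *For all $\gamma\in[0,1)$ and $d\ge1$,*
$$\mathrm{OPT}_T-TU^*\le\Big[2\Big(1-\frac1K\Big)\frac{\gamma(1-\gamma)}{(1+\gamma)^2}+\delta_{\gamma,d}\Big]T+\frac{d\gamma}{1-\gamma}+\mu.$$

*Proof.* Extend a given action sequence by $\mathbf u=(1/K,\dots,1/K)$ for $t\le0$ and $t>T$. Then $\sum_{t\in\mathbb Z}\|\mathbf p(t)-\mathbf u\|_2^2\le(1-1/K)T$. By Lemma A.1, we may take the impacts to be the convolutions $f_k=w^k*p_k$ at a cost of $\mu$.

Let $\mathbf g(t)=\sum_{j\ge0}(1-\gamma)\gamma^j\mathbf p(t-jd)\in\mathcal P$. Parseval's identity, applied to $\mathbf p-\mathbf u$, gives $\sum_t\|\mathbf f(t)-\mathbf g(t)\|_2^2\le\delta_{\gamma,d}^2T$. By Cauchy–Schwarz, replacing $\mathbf f$ by $\mathbf g$ changes the total reward by at most $\delta_{\gamma,d}T$.

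Put $\Delta(t)=\mathbf g(t)-\mathbf g(t-d)$. Since $\mathbf g(t)=\gamma\mathbf g(t-d)+(1-\gamma)\mathbf p(t)$, we have $\mathbf p(t)=\mathbf g(t)+\frac{\gamma}{1-\gamma}\Delta(t)$. Hence
$$\sum_kp_k(t)r_k(g_k(t))\le U^*+\frac\gamma{1-\gamma}\sum_k\Delta_k(t)\,r_k(g_k(t)).$$
The potential $\Phi(\mathbf x)=\sum_k\int_0^{x_k}r_k$ takes values in $[0,1]$ on $\mathcal P$. The Lipschitz condition gives
$$\sum_k\Delta_k(t)\,r_k(g_k(t))\le\Phi(\mathbf g(t))-\Phi(\mathbf g(t-d))+\tfrac12\|\Delta(t)\|_2^2.\tag{4}$$
Over $t=1,\dots,T$, the potential terms sum to at most $d$.

The sequence $\Delta$ is obtained from $\mathbf p-\mathbf u$ by the Fourier multiplier $(1-\gamma)(1-z)/(1-\gamma z)$, where $z=e^{-id\theta}$. Since $|1-\gamma z|^2=(1-\gamma)^2+\gamma|1-z|^2$, its modulus is at most $2(1-\gamma)/(1+\gamma)$. Therefore
$$\sum_t\|\Delta(t)\|_2^2\le\frac{4(1-\gamma)^2}{(1+\gamma)^2}\Big(1-\frac1K\Big)T.$$
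Combining these bounds proves the lemma. ∎

For nonincreasing rewards, (4) holds without its quadratic term. Under a common discount factor we have $\delta_{\gamma,1}=0$ and $\mu=\gamma/(1-\gamma)$, so Remark 4.2 follows.

**Proof of Theorem 4.1.** The upper bound is Lemma A.2 with $d=1$.

For the lower bound, let $a=1/(1+\gamma)$ and $r_1(x)=r_2(x)=1-|x-a|$, and let all other rewards be zero. If we alternate between groups 1 and 2, the impact of the selected group tends to $a$ and the reward tends to $1$.

The function $xr_1(x)$ increases on $[0,1/2]$, so some optimal fixed meta arm has the form $(x,1-x,0,\dots,0)$. By symmetry we may assume $x\ge1/2$. Its loss $1-U$ equals $a-x^2-(1-x)^2$ on $[1/2,a]$ and $(2x-1)(1-a)$ on $[a,1]$. The minimum is at $x=a$ and equals $\gamma(1-\gamma)/(1+\gamma)^2$.

For the last claim, let $a=(1-\gamma)/(1-\gamma^K)$ and $r_k(x)=1-|x-a|$ for all $k$. Cycling through the groups earns a reward tending to $1$. As $\gamma\to1$, we have $Ka-1\sim(K-1)(1-\gamma)/2$.

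The best fixed meta arm has loss $\sum_kp_k|p_k-a|$, which is $o(1)$ by comparison with the uniform meta arm. Each $p_k$ is thus within $o(1)$ of $0$ or of $1/K$. The coordinates sum to one, so all of them tend to $1/K$. The loss is therefore at least
$$\Big(\frac1K-o(1)\Big)(Ka-1)\sim\Big(1-\frac1K\Big)\frac{1-\gamma}2,$$
which is asymptotic to the upper bound. ∎

**Proof of Theorem 5.1.** Lemma A.2 gives $G\le2D$. For the second claim, fix $\gamma,d$ and write $\delta=\delta_{\gamma,d}$. It suffices to prove
$$\mathrm{OPT}_T-TU^*\le4\big(\gamma(1-\gamma)+\delta\big)T+6\mu.$$

- If $\delta\ge1/4$, this holds because $\mathrm{OPT}_T\le T$.
- If $\gamma\le1/2$, then $\|E_{\gamma,d}-1\|_\infty\le2\gamma\le4\gamma(1-\gamma)$. Apply Lemma A.2 with discount factor $0$.
- Otherwise let $\nu=\gamma/(1-\gamma)>1$ and $\theta=1/(\nu d)$. Then $E_{\gamma,d}(\theta)=1/(1+y)$, where $y=\nu(1-e^{-i/\nu})$ satisfies $|y|\ge0.9$. Hence $|1-E_{\gamma,d}(\theta)|\ge0.45$, and so $\mu\theta\ge|1-V_1(\theta)|\ge1/5$. This gives $\nu d\le5\mu$, and Lemma A.2 finishes the proof. ∎

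## Appendix B: Proof of Theorem 6.1

### Step 1: Instances in which all fixed splits are tied

Choose any two groups and call them 1 and 2. Let $v$ be a real trigonometric polynomial on $\mathbb Z$ with $|v|\le1/4$, and put $h_k=w^k*v$. We write $\langle\cdot\rangle$ for the long-run time average. It exists for every continuous function of $(v,h_1,h_2)$, by polynomial approximation. For a Lipschitz function $\phi:[-1,1]\to\mathbb R$, let $\|\phi\|=\sup|\phi|+\mathrm{Lip}(\phi)$.

**Lemma B.1.** *Each of the following is $O(G\|\phi\|)$ in absolute value:*
$$A(\phi)=\langle\phi(h_1)-\phi(h_2)\rangle,\quad B(\phi)=\langle v\,(\phi(h_1)-\phi(h_2))\rangle,\quad J(\phi)=\langle(v-h_1)\phi(h_1)\rangle.$$

*Proof.* Assume $\|\phi\|\le1$. For $b\in[1/4,3/4]$, define
$$r_1(x)=\tfrac12+\tfrac14(1-x)\phi(x-b),\qquad r_2(y)=\tfrac12-\tfrac14(1-y)\phi(1-y-b),$$
and let all other rewards be zero. Both functions are $1/4$-Lipschitz with values in $[1/4,3/4]$. Thus $xr_1(x)$ and $yr_2(y)$ are nondecreasing, and some optimal fixed meta arm uses only groups 1 and 2. Since $xr_1(x)+(1-x)r_2(1-x)=1/2$ for all $x$, we have $U^*=1/2$.

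Deploy $p_1=b+v$ and $p_2=1-b-v$. By Lemma A.1, the average reward is $1/2+Q(b)/4$, where
$$Q(b)=\big\langle(b+v)(1-b-h_1)\phi(h_1)-(1-b-v)(b+h_2)\phi(h_2)\big\rangle.$$
We may replace $\phi$ by $-\phi$ and rescale. So $|Q(b)|\le4G\|\phi\|$ on $[1/4,3/4]$ for every $\phi$.

The function $Q$ is a quadratic polynomial in $b$, so each of its coefficients is $O(G\|\phi\|)$. Let $\psi(x)=x\phi(x)$, which satisfies $\|\psi\|\le2\|\phi\|$. Expanding gives
$$Q(b)=-b^2A(\phi)+b\,\big[A(\phi)-A(\psi)-B(\phi)\big]+\big[J(\phi)+A(\psi)-B(\psi)\big].$$
The leading coefficient bounds $A$ for every test function. The linear coefficient then bounds $B$ for every test function, and the constant coefficient bounds $J$. ∎

### Step 2: Testing with one and three frequencies

Define
$$\Gamma(x_1,x_2,x_3)=x_1x_2+x_2x_3+x_3x_1-3x_1x_2x_3.$$

**Lemma B.2.** *There is a universal constant $C$ such that the following holds whenever $\eta\ge CG$. For all $k,l,\theta$,*
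$$\big||V_k(\theta)|-|V_l(\theta)|\big|\le\eta.\tag{5}$$
*For each $V=V_k$ and all $\theta_1+\theta_2+\theta_3=0$,*
$$\big|\Gamma\big(V(\theta_1),V(\theta_2),V(\theta_3)\big)\big|\le\eta\max_j|V(\theta_j)|.\tag{6}$$

*Proof.* Any ordered pair of groups can play the roles of 1 and 2 in Lemma B.1. By continuity, it suffices to treat a dense set of frequencies.

For (5), take $v=\frac14\cos\theta t$ with $\theta/\pi$ irrational, and $\phi(x)=|x|$. Equidistribution gives $A(\phi)=(|V_1(\theta)|-|V_2(\theta)|)/(2\pi)$.

For (6), let $V=V_1$ and assume that $\theta_1,\theta_2,2\pi$ are linearly independent over $\mathbb Q$. Let $M=\max_j|V(\theta_j)|$, which we may assume is positive. Take
$$v=\tfrac1{12}\big[\cos(\theta_1t+\alpha)+\cos\theta_2t+\cos\theta_3t\big],\qquad\phi(x)=\min(x^2,M^2)/M.$$
Then $|h_1|\le M$ and $\|\phi\|\le3$.

Three frequencies from $\{\pm\theta_1,\pm\theta_2,\pm\theta_3\}$, with repetition allowed, sum to zero modulo $2\pi$ only if they are a permutation of $(\theta_1,\theta_2,\theta_3)$ or of its negative. Consequently,
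$$M\,J(\phi)=\langle(v-h_1)h_1^2\rangle=\frac4{24^3}\,\mathrm{Re}\Big[e^{i\alpha}\,\Gamma\big(V(\theta_1),V(\theta_2),V(\theta_3)\big)\Big].$$
Maximizing over $\alpha$ proves (6). ∎

### Step 3: Recovering a discounted average

Let $\{x\}\in(-\pi,\pi]$ denote $x$ modulo $2\pi$. For $\kappa>0$, define
$$F_{\kappa,d}(\theta)=\frac{\kappa}{\kappa+i\{d\theta\}}.$$
If $\gamma=1/(1+\kappa)$, then $E_{\gamma,d}(\theta)=\kappa/(\kappa+1-e^{-id\theta})$. For $|x|\le\pi$ we have $|1-e^{-ix}-ix|\le x^2/2$ and $|\kappa+1-e^{-ix}|\ge2|x|/\pi$. It follows that
$$\|F_{\kappa,d}-E_{\gamma,d}\|_\infty\le\kappa,\qquad\gamma(1-\gamma)\le\kappa.\tag{7}$$

**Lemma B.3.** *There is a universal $\eta_0>0$ with the following property. If the frequency response $V$ of a kernel satisfies (6) with $0<\eta\le\eta_0$, then either*

(i) *$\|V-1\|_\infty=O(\eta)$, or*

(ii) *$\|V-F_{\kappa,d}\|_\infty=O(\eta)$ for some integer $d\ge1$ and some $0<\kappa=O(\eta)$.*

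*Proof.* Set $\varepsilon=400\eta$ and $R=1/(100\varepsilon)$. We take $\eta_0$ sufficiently small throughout.

**(a) Approximate additivity.** Applying (6) to $(\theta,-\theta,0)$ gives $\big||V|^2-\mathrm{Re}\,V\big|\le\eta/2$. So $V(\theta)$ is within $\eta$ of the circle $|z-1/2|=1/2$.

Project it radially onto that circle, and write the projection as $\tilde V=1/(1+i\chi)$. The map $\chi:\mathbb R\to\mathbb R\cup\{\infty\}$ is continuous, odd and $2\pi$-periodic, and $\chi(0)=0$. We claim that for $1\le X\le1/\varepsilon$,
$$|\chi(a)|,|\chi(b)|\le X\quad\Longrightarrow\quad|\chi(a+b)-\chi(a)-\chi(b)|\le\varepsilon X^2.\tag{8}$$

Let $x_1,x_2,x_3$ be the values of $\tilde V$ at $a$, $b$ and $-a-b$, and let $M=\max_j|x_j|$. Then $|x_1|,|x_2|\ge1/(2X)\ge\eta$. On the segment from the values of $V$ to those of $\tilde V$, each partial derivative of $\Gamma$ has modulus at most $5(M+\eta)$. Hence (6) gives
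$$|\Gamma(x_1,x_2,x_3)|\le16\eta(M+\eta)\le32\eta M.$$
If $x_3=0$, then $|\Gamma|=|x_1x_2|\ge M/(2X)$. This is impossible because $64\eta X\le1/2$. So $\chi(a+b)$ is finite.

Let $Y=|\chi(a+b)-\chi(a)-\chi(b)|$. Since $\Gamma=x_1x_2x_3\big(\sum_j1/x_j-3\big)$, we have $|\Gamma|=Y|x_1x_2x_3|$. Thus $Y$ is at most $32\eta$ times the product of the two largest numbers among the $1/|x_j|$. The largest is at most $3X+Y$, and the second largest is at most $2X$. Therefore $Y\le64\eta X(3X+Y)$, which gives $Y\le384\eta X^2$ and proves (8).

If $|\chi|<1$ everywhere, then (8) with $a=b$ gives $2\sup|\chi|\le\sup|\chi|+\varepsilon$, and (i) holds.

Otherwise, let $\theta_0>0$ be the least number with $|\chi(\theta_0)|=1$. Define $\sigma=\chi(\theta_0)\in\{\pm1\}$ and $\xi(s)=\sigma\chi(\theta_0s)$. Then $\xi$ is odd, satisfies (8), and has period $P=2\pi/\theta_0>1$. Also $\xi(1)=1$, and $|\xi|\le1$ on $[-1,1]$.

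**(b) Linearity on a long interval.** Let $e(s)=\xi(s)-s$ and $M_j=\sup_{|s|\le2^j}|e(s)|$. For $s\in[0,1/2]$, (8) gives $2|e(s)|\le M_0+\varepsilon$. For $s\in[1/2,1]$, it gives $|e(s)|\le|e(1-s)|+\varepsilon$, because $e(1)=0$. Hence $M_0\le3\varepsilon$.

Suppose that $M_j\le3\varepsilon4^j$ and $3\varepsilon2^j\le1$. Then $|\xi|\le2^{j+1}\le1/\varepsilon$ on $[-2^j,2^j]$. Doubling with (8) yields
$$M_{j+1}\le2M_j+\varepsilon4^{j+1}\le3\varepsilon4^{j+1}.$$
By induction, $|e(s)|\le12\varepsilon\max(1,s^2)$ for $|s|\le R$. One more application of (8), with $2X$ in place of $X$, shows that for $1\le X\le R$,
$$|\xi(x)|\le X,\ \ |s|\le X\quad\Longrightarrow\quad|\xi(x+s)-\xi(x)-s|\le16\varepsilon X^2.\tag{9}$$
In particular, $\xi(x+s)$ is finite. Note that $16\varepsilon X^2\le X/2$ in this range.

**(c) The zeros lie near a lattice.** Let $Z$ be the zero set of $\xi$. Inequality (9) has three consequences.

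1. *If $|\xi(x)|\le\varepsilon$, then $\mathrm{dist}(x,Z)\le17\varepsilon$.* Indeed, $\xi(x-17\varepsilon)\le0\le\xi(x+17\varepsilon)$, and $\xi$ is finite between these points.

2. *If $|\xi(x)|\le R$, then $\mathrm{dist}(x,Z)\le2|\xi(x)|+2$.* As long as $|\xi(x)|>1$, replacing $x$ by $x-\xi(x)$ at least halves $|\xi|$. After moving a total distance of at most $2|\xi(x)|$, we reach a point $x'$ with $|\xi(x')|\le1$. By (9) with $X=2$, the function $\xi$ is finite and changes sign on $[x'-2,x'+2]$.

3. *Two zeros at distance $s\le R$ satisfy $s\le16\varepsilon$.* Apply (9) with $X=\max(1,s)$.

By item 3, $Z$ splits into clusters of diameter at most $16\varepsilon$ that are more than $R$ apart. Let $d\ge1$ be the number of clusters per period. Choose increasing representatives $(z_n)_{n\in\mathbb Z}$ with $z_0=0$ and $z_{n+d}=z_n+P$. Put $\lambda=P/d>R$.

Fix $m$. By (8), oddness and item 1, each of $z_n+z_m$ and $z_n-z_m$ is within $33\varepsilon$ of a unique representative. Adding $z_m$ therefore induces a strictly increasing map on the indices. This map is onto, because subtracting $z_m$ inverts it. It sends $0$ to $m$, so it sends $n$ to $n+m$. Thus
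$$|z_{n+m}-z_n-z_m|\le33\varepsilon\quad\text{for all }n.$$
The sequence $z_n-n\lambda$ has period $d$. Averaging over $n=0,\dots,d-1$ gives
$$|z_m-m\lambda|\le33\varepsilon\quad\text{for all }m.\tag{10}$$

**(d) Uniform approximation.** Write $x=m\lambda+s$ with $s\in(-\lambda/2,\lambda/2]$. We claim that
$$\Big|\frac1{1+i\xi(x)}-\frac1{1+is}\Big|=O(\varepsilon).\tag{11}$$

Suppose first that $|s|\le R/2$, and let $X=\max(1,|s|)$. Applying (9) at $z_m$ with parameter $2X$, and using (10), we get
$$|\xi(x)-s|\le97\varepsilon X^2\le X/2.$$
The two denominators in (11) thus have moduli at least $X/2$ and $X$. The difference is at most $194\varepsilon$.

Suppose next that $|s|>R/2$. By (10), $\mathrm{dist}(x,Z)\ge R/2-49\varepsilon$. Item 2 then forces $|\xi(x)|\ge R/5$, with $\xi(x)=\infty$ allowed. Both terms in (11) are $O(1/R)=O(\varepsilon)$. This proves the claim.

Let $\kappa=2\pi/\lambda=O(\eta)$. For $\theta=\theta_0x$ we have $\{d\theta\}=\kappa s$. So $V$ is uniformly within $O(\eta)$ of $F_{\kappa,d}$ if $\sigma=1$, and of its complex conjugate if $\sigma=-1$.

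**(e) Excluding $\sigma=-1$.** Here we use that impacts do not depend on future actions. The function $W(z)=\sum_{j\ge0}w_jz^j$ is holomorphic in the unit disc and continuous on its closure. Define
$$N(z)=\frac{2\kappa}{\kappa+1-z^d}-1=\frac{z^d-(1-\kappa)}{1+\kappa-z^d}.$$
On the unit circle,
$$|N(z)|^2=\frac{\kappa^2+(1-\kappa)|1-z^d|^2}{\kappa^2+(1+\kappa)|1-z^d|^2}\ge\frac{1-\kappa}{1+\kappa}.$$
The function $N$ has $d$ zeros and no poles in the disc, so its winding number around $0$ along the circle is $d$.

If $\sigma=-1$, then part (d) and (7) show that $2W-1$ is within $O(\eta)$ of $\overline N$ on the circle. It therefore has winding number $-d$. This contradicts the argument principle. So $\sigma=1$, and (ii) holds. ∎

### Step 4: One discounted average for all groups

Suppose that (5) and (6) hold with $\eta>0$ sufficiently small, and apply Lemma B.3 to every group. In case (i), $|V_k|$ is close to $1$ everywhere. In case (ii), its minimum is $O(\eta)$. By (5), all groups fall in the same case. If that is case (i), taking $\gamma=0$ in (2) gives $D=O(\eta)$.

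In case (ii), write $F_k=F_{\kappa_k,d_k}$ for the approximation of $V_k$. By (5), the moduli $|F_k|$ and $|F_1|$ differ by $O(\eta)$ everywhere. The function
$$|F_k(\theta)|=\big(1+\{d_k\theta\}^2/\kappa_k^2\big)^{-1/2}$$
has exactly $d_k$ local maxima modulo $2\pi$. They have value $1$ and are separated by minima of size $O(\eta)$. Hence $|F_k|$ has a local maximum between any two consecutive minima of $|F_1|$, so $d_k\ge d_1$. By symmetry, all the $d_k$ equal a common value $d$.

Evaluating at $\theta=\kappa_1/d$ gives $(1+\kappa_1^2/\kappa_k^2)^{-1/2}=2^{-1/2}+O(\eta)$. Hence $\kappa_1/\kappa_k=1+O(\eta)$. With $x=\{d\theta\}$, it follows that
$$|F_1(\theta)-F_k(\theta)|=\frac{|x|\,|\kappa_1-\kappa_k|}{|\kappa_1+ix|\,|\kappa_k+ix|}\le\frac{|\kappa_1-\kappa_k|}{\kappa_k}=O(\eta).$$
Taking $\gamma=1/(1+\kappa_1)$ and using (7), we again obtain $D=O(\eta)$.

### Wrapping up: Proof of Theorem 6.1

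Take any $\eta>CG$, with $C$ as in Lemma B.2. If $\eta$ is below a universal threshold, Step 4 gives $D=O(\eta)$. Otherwise the same bound holds because $D\le2$. Letting $\eta$ decrease to $CG$ proves $G\ge cD$. The finite-horizon lower bound follows from (3), and the upper bounds are Theorem 5.1. ∎

## Appendix C: Proofs for Section 7

**Proof of Corollary 7.1.** By Theorem 6.1, it suffices to estimate $D$. A Fourier coefficient is bounded by the supremum norm. So each $w^k_j$ is within $\delta_{\gamma,d}$ of the corresponding coefficient of $E_{\gamma,d}$. Taking $j=0$ gives
$$w^k_0(1-w^k_0)\le D.\tag{12}$$

(a) If $D=0$, some minimizing sequence in (2) has $\gamma\to0$ or $\gamma\to1$. In the second case all coefficients of $E_{\gamma,d}$ tend to zero. This would force $w^k=0$, which is impossible. In the first case $w^k_0=1$ for every $k$. The converse is immediate.

(b) Consider discount factors $\gamma,\gamma'$ with memory lengths $H\ge H'$, and let $y=|1-e^{-i\theta}|\in[0,2]$. A direct computation gives
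$$|E_{\gamma,1}(\theta)-E_{\gamma',1}(\theta)|=\frac{(H-H')\,y}{\sqrt{1+H(H-1)y^2}\ \sqrt{1+H'(H'-1)y^2}}.$$
This is always at most $2(H-H')/H$. At $y=1/H$ it is at least $(H-H')/(2H)$.

Put $\rho=1-\min_kH_k/\max_kH_k$. Choosing $(\gamma,d)=(\gamma_1,1)$ gives $D\le\gamma_1(1-\gamma_1)+2\rho$. The triangle inequality gives $D\ge\rho/4$, and (12) gives $D\ge\gamma_k(1-\gamma_k)$ for every $k$.

(c) For $n=2$, (12) gives $D\ge1/4$. For $n\ge3$, let $q(z)=|z|^2-\mathrm{Re}\,z$, which is 3-Lipschitz on the unit disc. We have $q(E_{\gamma,d})\le0$ because $\mathrm{Re}(1/E_{\gamma,d})\ge1$. Hence $q(V_k(\theta))\le3D$ for all $k$ and $\theta$.

The window has $V(\pi/n)=2/\big(n(1-e^{-i\pi/n})\big)$. This number has real part $1/n$ and modulus at least $2/\pi$. So $3D\ge4/\pi^2-1/3>0$.

(d) There are signs $\sigma_j=\pm1$ with $|\sum_{j<n}\sigma_je^{-ij\theta}|\le5\sqrt n$ for all $n$ and $\theta$ (the Rudin–Shapiro sequence [10]). By summation by parts and Jensen's inequality, the function $L(\theta)=(1-\gamma)\sum_j\gamma^j\sigma_je^{-ij\theta}$ satisfies
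$$|L(\theta)|\le5(1-\gamma)^2\sum_{n\ge1}\gamma^{n-1}\sqrt n\le5\sqrt{1-\gamma}.$$
Delete the lags with $\sigma_j=-1$. Their total weight is $(1-L(0))/2$. The renormalized kernel has frequency response $(E_{\gamma,1}+L)/(1+L(0))$, so $D=O(\sqrt{1-\gamma})$. ∎

**Proof of Corollary 7.2.** Since $\mathrm{DReg}(T)-\mathrm{Reg}(T)=\mathrm{OPT}_T-TU^*$, the first claim follows from Theorem 5.1.

For the second, choose an instance with $\mathrm{gap}(r)\ge cD/2$. By Lemma A.1, each stretch of constant play after the first earns at most $U^*$ per round, plus $\mu$ in total. The first stretch earns at most $U^*$ per round. The algorithm's expected reward is thus at most $TU^*+S\mu$. Comparing with (3) completes the proof. ∎
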